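# A Tight Factor of Four for Affine Refuelling under Convex Temperature-Driven Demand

Claude

*Autonomous unpublished manuscript*

We study how far the affine refuelling rules of Bertsimas, Gupta and Tay for robust inventory routing can be improved. We assume that demand is convex and non-increasing in temperature, that the uncertainty budgets satisfy mild lower bounds, and that several vehicles may run the same route. Suppose first that there is no customer-specific noise, or that the routes split the customers into groups containing at most half of them. Then, with no limit on the fleet, the best affine solution costs at most four times as much as the best fully adaptive one, and the constant four is best possible. A factor of six can be achieved for cost and fleet size together. With general noise the upper bounds double. Tanks, vehicles and the uncertainty set are never altered. For single-breakpoint demand curves we exhibit a cost ratio of three, and without convexity the ratio can be exponential in the horizon.

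*Key words:* robust optimization, inventory routing, affine policies, lower bounds, fleet size

## 1. Introduction

A heating oil supplier must keep many tanks from running dry during a winter whose temperatures are unknown. In the adaptive model of Bertsimas, Gupta and Tay (2016), henceforth BGT, the supplier makes two kinds of decisions:

- **Trips**, which are scheduled before the season and determine the routing cost and the fleet size.
- **Quantities**, which may respond to metered consumption.

BGT make each quantity an affine function, with non-negative coefficients, of the customer's own past demand. Their experiments compare these rules with static and nominal plans. This leaves open how much an unrestricted policy could save, and they list better provable lower bounds as a direction for future work.

The difficulty lies in the tanks. Guarantees for simple policies are often proved by scaling up the solution for a central scenario, but a scaled-up delivery overflows the tank in a mild winter. We determine the worst-case loss with the tanks left as they are.

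Our contributions are as follows. The upper bounds need Assumption 1, which requires convexity and budgets that are not very small.

1) **A lower bound for all policies.** With no fleet limit, no adaptive policy costs less than one quarter of the affine optimum. Moreover, any adaptive solution can be replaced by an affine one with at most six times its cost and six times its fleet. This holds when there is no customer noise or the routes are separated, as defined in Section 3.2. In general, the factors double (Theorem 2).

2) **Tightness.** The factor four cannot be reduced, even without noise and even for rules that use all customers' demands with coefficients of either sign (Theorem 4). This example uses convex curves with several breakpoints. For the single-breakpoint curves of BGT we obtain a ratio of three for cost and a ratio tending to two for fleet size (Theorem 3).

3) **Three scenarios suffice.** Without noise, three explicit nominal problems give an affine solution and a lower bound whose costs are within a factor of five. The lower bound also applies to a planner who knows the winter before scheduling trips (Theorem 2).

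4) **Convexity is needed.** For non-increasing curves that are not convex, the cost ratio can be exponential in the horizon (Theorem 5).

Section 2 reviews earlier work and Section 3 states the model. Section 4 converts nominal plans into affine solutions, Section 5 gives the examples, and Section 6 concludes.

## 2. Related Work

Robust inventory routing has been studied by Solyali et al. (2012), by BGT, and in a distributionally robust cyclic form by Jia et al. (2026). We know of no earlier constant-factor guarantee for affine quantities in the BGT model.

Affine rules were introduced to robust optimization by Ben-Tal et al. (2004). Bertsimas et al. (2010) proved them optimal for one-dimensional problems with box uncertainty, and interpreted the coefficients as fractions of past demand that later orders replace. Our Lemma 1 is an elementary version of that idea. For two-stage covering problems the worst-case ratio grows as the square root of the dimension (Bertsimas and Goyal (2012)). For budgeted sets and $n$ recourse variables, El Housni and Goyal (2021) obtain $O(\log n/\log\log n)$ when the recourse matrix is non-negative. They also show that the ratio is unbounded for network matrices.

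Constant factors for nearly symmetric sets go back to Bertsimas et al. (2011). The closest multistage result is due to Thomä et al. (2022). Their bound for budgeted sets applies to affine rules and is about two when the budget is half the dimension. As they point out, their model excludes constant upper bounds, so it does not cover tanks. Our examples show that the factor two is false once tanks are present.

Lower bounds from finitely many scenarios were developed by Hadjiyiannis et al. (2011) and Bertsimas and de Ruiter (2016). Our scenarios are known in advance and come with a worst-case guarantee. The proof of Lemma 2 uses the threshold representation of a sum of largest entries, familiar from Bertsimas and Sim (2003).

## 3. Problem Formulation

### 3.1. Schedules and plans

There are $N$ customers and $T$ days. Customer $i$ has tank capacity $Q_i$ and initial stock $Z_i\in[0,Q_i]$. We are given a list of routes $\theta\subseteq[N]$ with costs $c_\theta\ge0$, and every vehicle has capacity $S$.

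A *schedule* $v$ runs $v_\theta^t\in\mathbb Z_+$ *trips* on route $\theta$ on day $t$. BGT use binary variables; our convention corresponds to listing each route sufficiently often. The cost and fleet size of $v$ are
$$c(v)=\sum_{t,\theta}c_\theta v_\theta^t,\qquad M(v)=\max_t\sum_\theta v_\theta^t .$$

A *plan* consists of amounts $g_{i,\theta}^t\ge0$ for $i\in\theta$, with daily totals $u_i^t=\sum_\theta g^t_{i,\theta}$. Deliveries precede the day's consumption. The plan is feasible for $v$ and a demand vector $d$ if, for all $i,\theta,t$,
$$Z_i+\sum_{s\le t}u_i^s-\sum_{s\le t}d_i^s\ge0, \tag{1}$$
$$Z_i+\sum_{s\le t}u_i^s-\sum_{s<t}d_i^s\le Q_i, \tag{2}$$
$$\sum_{i\in\theta}g_{i,\theta}^t\le Sv_\theta^t. \tag{3}$$

### 3.2. The uncertainty set

The set $\mathcal U$ consists of all demands $d_i^t=f_i(\tau_t)+\epsilon_i$ with
$$|\tau_t-\bar\tau_t|\le3\sigma,\quad \Big|\sum_t(\tau_t-\bar\tau_t)\Big|\le\Gamma_\tau\sigma\sqrt T,\quad |\epsilon_i|\le3\sigma_\epsilon,\quad\Big|\sum_i\epsilon_i\Big|\le\Gamma_\epsilon\sigma_\epsilon\sqrt N .$$
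Here $\sigma>0$, and the means $\bar\tau_t$ are arbitrary. BGT use the *single-breakpoint* curves $f_i(\tau)=B_i^0+B_i^1(\Psi_i-\tau)^+$. Their Theorem 1 treats general convex non-increasing curves, and so do we.

**Assumption 1.** *Each $f_i$ is convex and non-increasing, all demands in $\mathcal U$ are non-negative, $\Gamma_\tau\sqrt T\ge9$, and $\Gamma_\epsilon\sqrt N\ge3$.*

For BGT's choice $\Gamma_\tau=\Gamma_\epsilon=\Phi^{-1}(0.99)$, the two inequalities hold when $T\ge15$ and $N\ge2$.

Write $\tau_t=\bar\tau_t+3\sigma-6\sigma x_t$, and put
$$\kappa=T/2+\Gamma_\tau\sqrt T/6,\qquad k=\lfloor\kappa\rfloor .$$
The temperature constraints become $x\in[0,1]^T$ and $T-\kappa\le\sum_tx_t\le\kappa$. We call such an $x$ a *winter*.

The noise is *slack* if all $\epsilon_i$ may equal $3\sigma_\epsilon$ together, as happens when $\sigma_\epsilon=0$. The routes are *separated* if the customers can be partitioned into groups of size at most $N/2$ so that each route lies within a group. The disjoint routes that BGT report for their four largest data sets are separated.

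### 3.3. Policies

A *fully adaptive solution* is a schedule together with a rule that sets each day's amounts from all earlier demands and is feasible for every $d\in\mathcal U$. It is an *affine solution* if
$$g_{i,\theta}^t=a_{i,\theta}^{0,t}+\sum_{j<t}a_{i,\theta}^{j,t}d_i^j,\qquad a\ge0 .$$
This is the class in Section 3.4 of BGT, without the memory truncation used in their experiments.

Let $z_{\rm OPT}$ and $z_{\rm AFF}$ be the least costs in these two classes, with no fleet limit. Let $z_{\rm PI}$ be the perfect-information value: the maximum over $d\in\mathcal U$ of the least cost of a schedule that has a feasible plan for $d$. Then $z_{\rm PI}\le z_{\rm OPT}\le z_{\rm AFF}$. Define $M_{\rm PI}\le M_{\rm OPT}\le M_{\rm AFF}$ in the same way for fleet size.

## 4. From Nominal Plans to Affine Solutions

We will reserve space on each trip for individual customers, with total reservation at most $S$ per trip. If a customer's delivery never exceeds its total reservation for the day, we divide the delivery among the trips in proportion to the reservations. This ensures (3) and preserves the affine form. We can therefore treat one customer at a time and drop the index $i$.

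For a sequence $y$, write $y[s,t]=\sum_{r=s}^ty^r$ and $y(s,t]=\sum_{r=s+1}^ty^r$.

### 4.1. Demands with a common upper bound

**Lemma 1.** *Let $h,y\in\mathbb R_+^T$ satisfy*
$$h[1,t]\le Z+y[1,t]\quad\text{for all }t, \tag{4}$$
$$h[s,t]\le Q+y(s,t]\quad\text{for all }s\le t. \tag{5}$$
*Then there is a rule $u^t$, affine in $d^1,\dots,d^{t-1}$ with non-negative coefficients, that satisfies (1), (2) and $u\le y$ whenever $0\le d\le h$. Conversely, if deliveries $y$ satisfy (1) and (2) for demand $h$, then (4) and (5) hold.*

*Proof:* For the converse, (4) is (1), and (5) follows from (1) on day $t$ and (2) on day $s$.

Now assume (4) and (5). Under demand $h$, deliver on each day the smaller of $y^t$ and the empty space in the tank, and call this amount $\bar u^t$. If $s$ is the last day up to $t$ on which the tank is full after delivery, the stock at the end of day $t$ is $Q+y(s,t]-h[s,t]\ge0$. If there is no such day, (4) applies. So $\bar u$ satisfies (1) and (2).

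Put $h^0=d^0=Q-Z$. Constraint (2) says that $\bar u[1,t]\le h[0,t-1]$. Matching deliveries to demands in first-in, first-out order gives fractions $\beta^{j,t}\ge0$, for $0\le j<t$, with
$$\bar u^t=\sum_{j<t}\beta^{j,t}h^j,\qquad \sum_t\beta^{j,t}\le1 .$$
Define $u^t=\sum_{0\le j<t}\beta^{j,t}d^j$, so that $u^t\le\bar u^t\le y^t$. The empty space after the delivery on day $t$ is
$$\sum_{0\le j<t}\Big(1-\sum_{s\le t}\beta^{j,s}\Big)d^j\ge0,$$
which proves (2). Adding $d^t$ gives the empty space at the end of the day. This is non-decreasing in $d$ and is at most $Q$ when $d=h$, which proves (1). □

For $x\in[0,1]^T$, let $d(x)$ be the demand when every $\epsilon_i$ equals $3\sigma_\epsilon$. A schedule *serves* $x$ if it has a feasible plan for $d(x)$. From now on $h=d(\mathbf 1)$, so $0\le d\le h$ on $\mathcal U$.

If $\kappa\ge T$, then $\mathbf 1$ is a winter, and Lemma 1 makes any schedule serving it an affine solution with no extra trips. In Sections 4.2 and 4.3 we assume $\kappa<T$.

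### 4.2. A common worst winter

Order the days as $\pi_1,\dots,\pi_T$ by non-decreasing mean temperature, and let $\phi=\kappa-k$. Define the winter $x^W$ to be $1$ on $\pi_1,\dots,\pi_k$, $\phi$ on $\pi_{k+1}$, and $0$ elsewhere. It does not depend on the customer.

For a given customer, let $D(x)=\sum_td^t(x)$ and
$$e_t(\xi)=f(\bar\tau_t+3\sigma-6\sigma\xi)-f(\bar\tau_t+3\sigma),\qquad w_t=e_t(1),$$
$$\lambda=w_{\pi_{k+1}},\qquad \delta=(D(x^W)-Z)^+ .$$
Note that $0\le w_t\le h^t$.

**Lemma 2.** *Suppose $x$ equals $1$ on a set $X$ of any size, $\phi$ on at most one other day, and $0$ elsewhere. Then*
$$D(x)\le D(x^W)-k\lambda+\sum_{t\in X}\min(w_t,\lambda). \tag{6}$$

*Proof:* By convexity, a fixed drop in temperature raises demand at least as much when it starts from a colder temperature. Hence $w_t$, $e_t(\phi)$ and $w_t-e_t(\phi)$ are all non-increasing along $\pi$. Let $e^*=e_{\pi_{k+1}}(\phi)\ge0$. The first monotonicity gives
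$$D(x^W)=D(0)+k\lambda+\sum_t(w_t-\lambda)^++e^* .$$
The other two give $e_q(\phi)\le e^*+(w_q-\lambda)^+$ for every day $q$. Apply this to the fractional day, if there is one. Writing $w_t=\min(w_t,\lambda)+(w_t-\lambda)^+$ for $t\in X$ and summing gives (6). □

Every vertex of $\mathcal P=\{x\in[0,1]^T:\sum_tx_t\le\kappa\}$ has the form in Lemma 2 with $|X|\le k$. As $D$ is convex, $x^W$ maximizes the total demand of every customer at once.

### 4.3. The conversion

Let $p=\lceil T/4\rceil$. Assumption 1 gives $2p\le(T+3)/2\le\kappa$, so
$$k\ge2p. \tag{7}$$
The indicator vector of any $2p$ days is therefore a winter. Choose such winters $x^A,x^B,x^C$ that equal $1$ on the days in $[1,2p]$, $(2p,T]$ and $(p,3p]$, respectively. Days beyond $T$ are ignored throughout.

**Summary of algorithm:** The trips for $x^W$ carry at least $\delta$ to each customer, and we repeat them every $p$ days. If $\lambda$ is small, these repetitions and the other plans can serve even a season in which every day is cold. If $\lambda$ is large, we set aside a part of the tank of size $\delta$ and replace only a thin slice of each day's demand.

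**Algorithm 1**

*Input:* schedules $v^W,v^A,v^B,v^C$ serving the four winters, together with their plans. The cost version does not use $v^C$.

1. Keep the trips of $v^A$ in $[1,2p]$ and those of $v^B$ in $(2p,T]$.
2. Add further trips according to the version.
   - *Cost version:* run every trip of $v^W$ on each of the days $p+1$, $2p+1$, $3p+1$.
   - *Fleet version:* run every trip of $v^W$ on all days congruent to its original day modulo $p$. Also keep the trips of $v^C$ in $(p,3p]$.
3. On each trip, reserve for each customer the amount delivered by the original trip. Let $y^t$ be the customer's total reservation on day $t$.
4. For each customer, put $\eta=\delta/p$. If $\delta=0$, deliver nothing. Otherwise:
   - If $\lambda\le\eta$, use the rule of Lemma 1 for $h$ and $y$.
   - If $\lambda>\eta$, put $\rho_t=\min(1,\eta/h^t)$, with $\rho_t=1$ if $h^t=0$. Use the rule of Lemma 1 for reservations $y$ and an initially full auxiliary tank of size $\delta$, whose demands $\rho_td^t$ have upper bound $\eta$.

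**Theorem 1.** *Under Assumption 1, both versions of Algorithm 1 output an affine solution.*

*Proof:* A customer with $\delta=0$ never runs out, by Lemma 2. Let $\delta>0$. We first record two properties of the reservations.

The plan for $x^W$ delivers at least $\delta$ in total. In both versions, any $p$ consecutive days in $[2,T]$ contain a copy of every trip of $v^W$. Hence
$$y(s,t]\ge m\delta\quad\text{and}\quad t-s+1\le(m+1)p,\qquad\text{where } m=\lfloor (t-s)/p\rfloor. \tag{8}$$

Next, suppose $y(s,t]<\delta$. In the cost version, $[s,t]$ then lies in $[1,2p]$ or $(2p,T]$. In the fleet version it has at most $p$ days, so it lies in one of these two ranges or in $(p,3p]$. On that range we have reserved the deliveries of a plan that faces demand $h$ there. By the converse in Lemma 1, (5) holds for $[s,t]$, and (4) holds as well if $s=1$.

*Case (i): $\lambda\le\eta$.* It remains to check (4) and (5) for intervals with $y(s,t]\ge\delta$. Apply Lemma 2 with $X=[s,t]$, and then (7) and (8):
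$$h[s,t]\le Z+\delta+(t-s+1-k)\lambda\le Z+\delta+(m-1)^+p\eta=Z+\max(m,1)\,\delta\le Z+y(s,t].$$
This gives (4) when $s=1$, and (5) because $Z\le Q$. So Lemma 1 applies.

*Case (ii): $\lambda>\eta$.* By (8), $\eta(t-s+1)\le\delta+y(s,t]$. So Lemma 1 applies to the auxiliary tank, and its rule satisfies $u\le y$ and
$$\sum_{s\le t}\rho_sd^s-\delta\ \le\ u[1,t]\ \le\ \sum_{s<t}\rho_sd^s .$$
The upper bound implies (2) for the real tank. By the lower bound, the real stock in winter $x$ never falls below $Z-\delta-R(x)$, where
$$R(x)=\sum_{s=1}^T(1-\rho_s)d^s(x).$$
The function $R$ is convex, so it suffices to bound it at the vertices of $\mathcal P$. Let $X$ be the set of days on which a vertex equals $1$. Then $|X|\le k$, and $\rho_th^t\ge\min(w_t,\eta)$ for each $t$. Lemma 2 gives
$$R(x)\le D(x^W)-k\lambda+\sum_{t\in X}\big(\min(w_t,\lambda)-\min(w_t,\eta)\big)\le D(x^W)-k\eta .$$
Since $D(x^W)=Z+\delta$ and $k\eta\ge2\delta$, we have $R(x)\le Z-\delta$. This proves (1). □

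### 4.4. Cost and fleet size

**Theorem 2.** *Let Assumption 1 hold. Put $\nu=1$ if the noise is slack or the routes are separated, and $\nu=2$ otherwise.*

*(a) Let $v$ be a schedule that has a feasible plan for each $d\in\mathcal U$. Then there is an affine solution of cost at most $4\nu\,c(v)$. There is also one with cost at most $6\nu\,c(v)$ and fleet size at most $6\nu\,M(v)$. In particular,*
$$z_{\rm OPT}\ge z_{\rm AFF}/(4\nu).$$

*(b) If the noise is slack, then $z_{\rm PI}\ge z_{\rm AFF}/5$ and $M_{\rm PI}\ge M_{\rm AFF}/6$. In general these bounds hold with $10$ and $12$.*

*Proof:* (a) We claim that $\nu v$ serves every winter. This is immediate for slack noise. Otherwise, note that any $\lceil N/2\rceil$ customers may have noise $3\sigma_\epsilon$ while the others have $-3\sigma_\epsilon$, because $\Gamma_\epsilon\sqrt N\ge3$. For separated routes, take a plan for each group at its highest noise. These plans use different routes, so they fit in $v$ together. In general, use one copy of $v$ for each half of the customers.

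If $\kappa\ge T$, we are done by Lemma 1. Otherwise, run Algorithm 1 with all input schedules equal to $\nu v$. Step 1 uses one copy of $\nu v$, and the cost version adds at most three. In the fleet version, each residue class modulo $p$ has at most four days. The repetitions therefore have at most four times the cost and fleet size of $\nu v$, and $v^C$ adds at most one more copy.

(b) Again we may assume $\kappa<T$. Let $z^W,z^A,z^B$ be the least costs of serving the three winters. For slack noise their demands lie in $\mathcal U$, so Theorem 1 gives
$$\max(z^W,z^A,z^B)\le z_{\rm PI}\le z_{\rm AFF}\le 3z^W+z^A+z^B .$$
For fleet size, use input schedules of fleet size at most $M_{\rm PI}$. Each day then has at most $4M_{\rm PI}$ repeated trips and $2M_{\rm PI}$ others. For general noise, serve each winter by the sum of two schedules, one for each half of the customers. □

## 5. Worst-Case Examples

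Fix any $\Gamma_\tau>0$ and take $T$ large, so that $\Gamma_\tau\sqrt T\ge9$ and $3\le k<T$. Throughout, $\sigma_\epsilon=0$, $S=1$, and all tanks start full.

The bounds in this section hold for *general affine rules*. In these, $u_i^t$ is any affine function of all customers' past demands, and it may be divided among trips arbitrarily.

### 5.1. Prescribing the demands

Give each day a level $l(t)\in\{0,\dots,L\}$. Give each customer a non-decreasing *profile* $w_i(l)$ with $w_i(0)=0$. For a set $X$ of at most $k$ days, *scenario $X$* has $d_i^t=w_i(l(t))$ for $t\in X$ and zero demand on all other days.

**Lemma 3.** *Suppose that $w_i(l)>w_i(l-1)$ whenever $w_i(l-1)>0$. Then there are means $\bar\tau_t$ and convex non-increasing curves $f_i$ such that:*

*(a) every $d\in\mathcal U$ satisfies $0\le d_i^t\le w_i(l(t))$ and is non-zero on at most $k$ days;*

*(b) every scenario belongs to $\mathcal U$.*

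*If $L=1$, the curves have a single breakpoint.*

*Proof:* Let $\xi_0=\kappa/(k+1)\in[1/2,1)$. Choose temperatures
$$\psi_0>\psi_1>\dots>\psi_L\ge\psi_0-6\sigma(1-\xi_0).$$
Let $f_i$ vanish above $\psi_0$, interpolate the values $f_i(\psi_l)=w_i(l)$ linearly, and continue linearly below $\psi_L$. If the gaps $\psi_{l-1}-\psi_l$ shrink fast enough with $l$, all the $f_i$ are convex. Set $\bar\tau_t=\psi_{l(t)}+3\sigma$.

Then $\tau_t=\psi_{l(t)}+6\sigma(1-x_t)$, so any demand on day $t$ requires $x_t>\xi_0$. This cannot happen on $k+1$ days, which proves (a). For (b), set $x=1$ on $X$, and give the other days a common value in $[0,1/2]$ such that $\sum_tx_t=\max(|X|,T/2)$. □

In the empty scenario the tanks stay full and nothing can be delivered. On the scenarios, a general affine rule is therefore *additive*:
$$u_i^t(X)=\sum_{r\in X,\ r<t}b_i^{r,t}.$$
Feasibility in the singleton scenarios gives $b\ge0$, and $b_i^{r,t}=0$ if $w_i(l(r))=0$. The lower bounds in Sections 5.2 and 5.3 use only additivity and feasibility in the scenarios.

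### 5.2. Marginal customers

A *marginal customer* lies on a single route and has a tank of size $k-1$. Its profile is $1$ on $F$ *active* days and $0$ on the others.

Suppose the demands satisfy Lemma 3(a). Consider a day with at most $k-1$ active days before it, and at most $k-1$ from it onward. One trip on this day suffices: deliver the smaller of $1$ and the empty space. Either the tank becomes full and lasts the rest of the season, or the total supply reaches $k$.

**Lemma 4.** *Let $k+1\le F\le2k$ and $\Delta=2k-F$. Suppose an additive rule serves a marginal customer in every scenario.*

*(a) Its route has at least two trips.*

*(b) If $\Delta<k/3$, the route has at least three trips. If it has exactly three, the third comes after the $(k+1)$st active day, on a later day than the first two. Moreover, in the scenario formed by the first $k$ active days, the first two trips together deliver at least $2-6\Delta/k$ to this customer.*

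*Proof:* Number the active days $1,\dots,F$ and the trips in order of time. Let $P_q$ be the number of active days strictly before trip $q$. Divide each day's delivery equally among that day's trips. Trip $q$ then delivers $b_q(X)=\sum_{r\in X}b_q(r)$, where $b_q\ge0$ is supported on $[P_q]$. For every $k$-set $X\subseteq[F]$,
$$b_q(X)\le1\ \text{ for all }q,\qquad \sum_{q:\,P_q<\max X}b_q(X)\ge1 . \tag{9}$$

(a) By (9), $P_1<k$. Suppose no other trip has $P_q\le k$. Then $b_1([k+1])=b_1([k])\le1$, while every $k$-subset of $[k+1]$ has $b_1$-weight at least $1$. This forces $b_1=0$, a contradiction. So there is a second trip, and $P_2\le k$.

(b) Suppose there are at most three trips. Consider the random $k$-set $X_1$ consisting of $(k,F]$ and a uniformly random $\Delta$-subset of $[k]$. If all $P_q\le k$, its expected delivery is at most $3\Delta/k<1$, contradicting (9). So there is a third trip, and $P_3=k+a$ with $1\le a\le k-\Delta$. Put
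$$\mu=b_1([k])+b_2([k])\le2,\qquad \gamma=b_3([k])\le1,\qquad \omega=b_3((k,k+a]).$$

Average (9) over the sets consisting of $(k,k+a]$ and $k-a$ days of $[k]$. The third trip is too late to help these sets, so
$$\mu\,\frac{k-a}{k}\ge1,\qquad \omega+\gamma\,\frac{k-a}k\le1 . \tag{10}$$
The first inequality gives $a\le k/2$. The second then gives $\omega+\gamma a/k\le1$.

Now average (9) over $X_1$, and over the sets consisting of $(k+a,F]$ and $a+\Delta$ days of $[k]$:
$$\omega+(\mu+\gamma)\frac{\Delta}{k}\ge1,\qquad(\mu+\gamma)\frac{a+\Delta}{k}\ge1 .$$
Adding these and using $\omega+\gamma a/k\le1$ and $\mu+\gamma\le3$ yields $\mu a/k\ge1-6\Delta/k$. Adding the first inequality of (10) gives $\mu\ge2-6\Delta/k$. □

**Theorem 3.** *For all large $T$, there are instances with single-breakpoint curves and no noise in which:*

*(a) there is one customer, the mean temperature is constant, $z_{\rm OPT}=1$, and every general affine rule costs at least $3$;*

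*(b) for any prescribed integer $M\ge1$, we have $M_{\rm OPT}\le M$, and every general affine rule needs at least $2(1-3/T)M$ vehicles.*

*Proof:* Use Lemma 3 with $L=1$.

For (a), take one marginal customer with all days active and a route of cost $1$. Since $T\le2k-2$, one trip in the middle of the season suffices. Since $\Delta=O(\sqrt T)$, Lemma 4(b) applies.

For (b), let the active days be the first two and the last $k-1$. One trip on any day in $[3,T-1]$ then serves a marginal customer. Take $(T-3)M$ such customers, each with its own route. They can be served by $M$ vehicles, whereas an affine rule needs two trips for each by Lemma 4(a). □

Part (a) already applies to BGT's parameters $T=151$ and $\Gamma_\tau=\Phi^{-1}(0.99)$, where $k=80$ and $\Delta=9$.

### 5.3. The factor four is tight

If a marginal customer receives only three trips, Lemma 4 shows that the first two can be almost full. We now give its vehicle a second task, which arises only in winters where the marginal customer needs nothing. An adaptive policy switches between the two tasks, while an affine rule must pay for both.

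**Theorem 4.** *For every $\Gamma_\tau>0$ and $n\ge2$, there is a noise-free instance satisfying Assumption 1 in which $z_{\rm OPT}\le n+2$ and every general affine rule costs at least $4n-4$. Hence, over instances satisfying Assumption 1 with $\nu=1$, the supremum of $z_{\rm AFF}/z_{\rm OPT}$ is exactly $4$.*

*Proof:* Put $K=2^{n+5}n$ and $T=Km$, where $m$ is a sufficiently large integer. For $j\in[n]$, let
$$m_j=2^{j-1}m,\qquad r_j=(9K)^j,\qquad \alpha_j=\frac1{2m_j},\qquad\beta_j=\frac K{r_j}.$$

*Days.* We label the levels $-n,\dots,n$; they correspond to levels $1,\dots,2n+1$ in Lemma 3. *Segment $j$* consists of $m_j$ *mild* days of level $-j$, followed by $r_j$ *severe* days of level $n+1-j$. Segments $1,\dots,n$ are consecutive and form a block $H$. All other days have level $0$, and are split as evenly as possible before and after $H$.

*Customers.* There are $n$ marginal customers, whose active days are the days that are not mild. There are also $n$ *groups*, each consisting of $C=n(K+1)$ identical customers. The total profile of group $j$ is
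$$0\ \text{ on levels below }-j,\qquad\alpha_j\ \text{ on levels }-j,\dots,n-j,\qquad\beta_j\ \text{ on higher levels}.$$
For large $m$ we have $\alpha_j<\beta_j$. The group's total tank capacity equals the sum of its profile over all severe days:
$$\bar Q_j=K+\beta_j\sum_{j'<j}r_{j'}+\alpha_j\sum_{j'>j}r_{j'} .$$
The middle term is at most $K/(9K-1)\le1/8$, and the last is at most $1/8$ for large $m$. So $K\le\bar Q_j\le K+1/4$.

*Routes.* *Row $j$* contains marginal customer $j$ and group $j$, and costs $1$. For $c\in[C]$, *column $c$* contains the $c$th member of every group, and costs $1/C$.

*Estimates.* The number of severe days does not depend on $m$, and there are between $m$ and $2^nm$ mild days. For large $m$, there are thus at most $k-1$ active days up to the end of $H$, and at most $k-1$ from the start of $H$ onward. Both $\Delta$ and $|H|$ are at most $2^nm+O(\sqrt m)$, while $k\ge(Km-1)/2$. For large $m$, therefore,
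$$\frac{6\Delta+2|H|}{k}\le\frac1n . \tag{11}$$

The profiles have ties, so Lemma 3 does not apply directly. We prove both bounds for these profiles and remove the ties at the end.

*An adaptive solution.* Consider any demands satisfying Lemma 3(a). Run every column on the first day of $H$ and on the first day after $H$, filling the tanks. Each such trip carries at most $\sum_j\bar Q_j/C\le1$. Outside $H$, group $j$ consumes at most $\alpha_jT\le K/2$, so it does not run out there.

Run row $j$ once, on the first severe day of segment $j$. All mild days on which group $j$ can consume have passed by then, and its consumption on them is at most $\alpha_j(m_1+\dots+m_j)<1$.

- If this consumption is positive, the trip replaces it. One of the at most $k$ days with demand was then mild, so marginal customer $j$ consumes at most $k-1$ and needs nothing.
- If it is zero, the trip serves marginal customer $j$ as in Section 5.2.

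Between the start of $H$ and this trip, group $j$ consumes at most $1+1/8\le\bar Q_j$. For the rest of $H$, only its severe-day demand is unreplaced, and this totals at most $\bar Q_j$. The policy is feasible and costs $n+2$.

*Additive rules.* Fix $j$. By Lemma 4(b), row $j$ has at least three trips. If it has four or more, it contributes at least $4$ to the cost.

Suppose it has exactly three, so that the third comes after $H$. Among the first $k$ active days, choose the $k-|H|$ days with the largest values of $b_1+b_2$. Let $X$ be their union with segment $j$, so that $|X|\le k$. By Lemma 4(b) and (11), in scenario $X$ the first two trips deliver at least
$$\Big(2-\frac{6\Delta}k\Big)\Big(1-\frac{|H|}k\Big)\ge2-\frac1n$$
to the marginal customer. This leaves at most $1/n$ for group $j$.

In the same scenario, group $j$ consumes $\alpha_jm_j+\beta_jr_j=K+1/2$ during segment $j$. Since $\bar Q_j\le K+1/4$, inequality (5) shows that each member must receive at least $1/(4C)$ during the segment. The row alone can supply at most $4C/n$ members. So at least $(1-4/n)C$ columns run during segment $j$. Together with the three row trips, they cost at least $4-4/n$.

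The segments are disjoint, so no trip is counted twice. The total cost is at least $4n-4$.

*Removing ties.* Multiply every profile at level $l$ by $1-\zeta(n-l)$, where $\zeta>0$ is small, and leave the tanks unchanged. Lemma 3 now applies. Its demands satisfy property (a) for the original profiles too, so the adaptive solution remains feasible.

Suppose that a general affine rule of cost below $4n-4$ exists for a sequence $\zeta\to0$. There are finitely many schedules of such cost. The coefficients $b_i^{r,t}$ are bounded, because they are deliveries in singleton scenarios. Along a subsequence, the schedule is constant and the coefficients converge. Constraints (1)–(3) are closed, so the limit is an additive rule feasible in every scenario for $\zeta=0$. This contradicts the bound just proved. Hence every sufficiently small $\zeta$ gives the required instance.

The final statement follows from Theorem 2(a) by letting $n\to\infty$. □

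### 5.4. Non-convex demand

Convexity gave all customers a common worst winter. Without it, each customer can have its own.

**Theorem 5.** *For fixed $\Gamma_\tau>0$ and large $T$, there is a noise-free instance with continuous non-increasing curves in which $z_{\rm OPT}=1$ and every general affine rule costs at least $\frac12\binom{T-1}{k}=\Omega(2^T/\sqrt T)$.*

*Proof:* Let the mean temperature fall by more than $6\sigma$ each day, so that the daily temperature ranges are disjoint. Create one customer for each $k$-set $Y\subseteq[T-1]$. With $\xi_0$ as in Lemma 3, its demand is
$$d_Y^t=t+\mathbf 1[t\in Y]\,\frac{(x_t-\xi_0)^+}{1-\xi_0}.$$
Linear interpolation between the daily ranges makes this a continuous non-increasing function of temperature. Every tank has size $T(T+1)/2+k-1$. A single route of cost $1$ contains all customers.

Customer $Y$ can run out only on day $T$, by at most one unit, and only if $x_t>\xi_0$ for all $t\in Y$. At most one customer meets this condition, and it is known by the morning of day $T$. One trip therefore suffices.

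For $X\subseteq[T-1]$ with $|X|\le k$, take a winter equal to $1$ on $X$ and at most $1/2$ elsewhere. Let $U_Y(X)\ge0$ be the total delivery to customer $Y$ in this winter. It is affine in the indicator vector of $X$, and $U_Y(Y)\ge1$. The complement in $[T-1]$ of a $k$-set has at most $k$ days. For a fixed $k$-set $X$, affinity thus gives
$$U_Y(X)+U_Y(X^c)=U_Y(Y)+U_Y(Y^c)\ge1 .$$
Summing over $Y$ shows that the rule delivers at least $\frac12\binom{T-1}k$ in one of the winters for $X$ and $X^c$. Each trip carries at most one unit. □

## 6. Conclusion

Under Assumption 1, with slack noise or separated routes and no fleet limit, replacing the affine rules of BGT by arbitrary adaptive rules improves the routing cost by a worst-case factor of exactly four. The bound does not depend on the horizon, the number of customers or the sizes of the tanks. The affine solution is built directly from nominal plans.

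Three constants remain undetermined. Under the same conditions, the worst cost ratio for single-breakpoint curves lies between three and four, and the worst fleet ratio lies between two and six. With general noise and routes, the worst cost ratio lies between four and eight.

## References

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99**(2) 351–376.

Bertsimas, D., F. de Ruiter. 2016. Duality in two-stage adaptive linear optimization: Faster computation and stronger bounds. *INFORMS Journal on Computing* **28**(3) 500–511.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* **134**(2) 491–531.

Bertsimas, D., V. Goyal, X. A. Sun. 2011. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research* **36**(1) 24–54.

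Bertsimas, D., S. Gupta, J. Tay. 2016. Scalable robust and adaptive inventory routing. Preprint, Optimization Online (revised version).

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* **35**(2) 363–394.

Bertsimas, D., M. Sim. 2003. Robust discrete optimization and network flows. *Mathematical Programming* **98**(1) 49–71.

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research* **46**(2). arXiv:1807.00163.

Hadjiyiannis, M. J., P. J. Goulart, D. Kuhn. 2011. A scenario approach for estimating the suboptimality of linear decision rules in two-stage robust optimization. *IEEE Conference on Decision and Control and European Control Conference*.

Jia, M., A. H. Schrotenboer, A. Marandi, F. Chen. 2026. The distributionally robust cyclic inventory routing problem. arXiv:2605.03785.

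Solyali, O., J.-F. Cordeau, G. Laporte. 2012. Robust inventory routing under demand uncertainty. *Transportation Science* **46**(3) 327–340.

Thomä, S., G. Walther, M. Schiffer. 2022. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403.
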